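# Resilience Limits of Data-Driven Linear Control under Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an exact model, a single predictor-based controller withstands every denial-of-service (DoS) attack whose level, the sum of its average frequency and duty cycle, is below one. We ask which levels remain tolerable when the model is replaced by data with noise bound $\bar v$, for unconstrained inputs and arbitrary chatter bounds. We study switched controllers, meaning finite-dimensional linear controllers with one mode for delivered packets and one for lost packets. For each of them and almost every unstable plant, a tolerated level $\tau$ obeys $r^{1-\tau}\rho^{\tau}\le1$, where $\rho$ and $r$ are the spectral radii of the plant and of the attack-free loop. Now fix a generic unstable plant with no more outputs than states, and a sufficiently exciting experiment whose noise stays within half its bound. The best level that a switched controller can guarantee for all data-consistent plants is $1-(\eta+\mu+o(1))\log\rho/\log(1/\bar v)$ as $\bar v\to0$, where $\eta$ and $\mu$ are the observability and controllability indices. Time-varying linear controllers with unlimited memory cannot reduce the constant $\eta+\mu$ below $\max\{\eta,\mu\}+1$. Finally, for an explicit class of plants, the predictive controller of Liu et al. with fixed weights and horizon above $\eta+\mu$ guarantees only levels bounded away from one, however small the noise is.

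## I. Introduction

Feedback loops in cyber-physical systems are often closed over networks that an adversary can jam. An unstable plant runs in open loop during such a denial-of-service (DoS) attack, so it matters how much DoS a controller can withstand. De Persis and Tesi [2] described attacks by an average frequency $1/\nu_f$ and a duty cycle $1/\nu_d$, and gave conditions for input-to-state stability (ISS). Feng and Tesi [3] showed that one predictor-based controller, built from an exact model, tolerates all attacks with $1/\nu_f+1/\nu_d<1$. This property is called maximum resilience.

Liu, Sun, Wang, Bullo, and Chen [1] replaced the model by a noisy input-output trajectory, using the Fundamental Lemma [4] and data-driven model predictive control (MPC) [5]; see also the survey [6]. They obtained local ISS under the same condition on the attack. Their admissible noise bound, however, depends on the attack parameters. They observed that noise and resilience trade off against each other, but gave no converse result.

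This paper determines that trade-off, to leading order, for a class of linear controllers that contains the unconstrained scheme of [1]. We fix the noise bound first and then ask which attacks one controller can tolerate.

Several earlier results are related. Gao, Jiang, and Chai [7] learn, from exact continuous-time data, a controller fast enough for any prescribed duty cycle of infrequent attacks. Prediction with an inexact model is analyzed for particular schemes in [8], [9]. Okano and Ishii [10] give necessary bounds on the data rate and loss probability when the uncertain parameters may vary with time. Limits caused by noisy data, without packet losses, appear in [11], [12]. Here the plant is constant, so a controller could in principle cancel its model error by using past measurements. A converse has to exclude this for every controller order, and we know of no earlier one that does.

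The contributions are as follows. Inputs are unconstrained and chatter bounds are arbitrary throughout.

- **c1)** For every switched controller and almost every unstable plant, the tolerable level is limited by the attack-free decay rate, whatever is predicted during attacks (Theorem 1).
- **c2)** Under structural conditions met by the example in [1], the level guaranteed by the MPC scheme of [1] with fixed weights does not tend to one as the noise vanishes (Corollary 1).
- **c3)** For generic unstable plants and data with a noise margin, the optimal switched controller misses maximum resilience by $(\eta+\mu+o(1))\log\rho/\log(1/\bar v)$. Arbitrary linear controllers improve the leading constant by less than a factor of two, and not at all when the state is measured (Theorem 2).

Three tools are borrowed. The conformal mapping argument comes from gain margin theory [13], counting polynomial degrees is familiar from lower bounds for iterative methods [14], and our controller uses the finite impulse response implementation of [15].

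*Notation:* A plant is a quadruple $\theta=(A,B,C,D)$, and $\|\theta\|$ is the spectral norm of the corresponding block matrix. The spectral radius is $\rho(\cdot)$. Transposes involve no conjugation, and "almost every" refers to Lebesgue measure. We write $x_{[s,t]}$ for a stacked window and $\mathcal H_L(x)$ for the Hankel matrix of depth $L$. Unless stated otherwise, constants $c,c_1,\dots$ and the terms $O(\cdot)$, $o(1)$ refer to $\bar v\to0$ and are uniform in the noise realization.

## II. Preliminaries and Problem Formulation

### A. Networked control system

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,\qquad \zeta_t=y_t+e_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, process noise $w_t$, and network noise $e_t$. As in [1], the sensor sends the packet $\zeta_{[t-\eta,t-1]}$ at time $t$, and the input channel is ideal.

**Assumption 1** (*True plant*). The true plant $\theta_0=(A_0,B_0,C_0,D_0)$ is controllable and observable, $\operatorname{rank}C_0=p$, and $\rho:=\rho(A_0)>1$.

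The observability index $\eta$ is the least $j$ for which $C_0,\dots,C_0A_0^{j-1}$ have trivial common kernel. The controllability index $\mu$ is defined dually. The designer knows $n,\eta,\mu$, and we put
$$k:=\eta+\mu .$$

**Assumption 2** (*Regularity*). There are unit vectors $a,\phi\in\mathbb R^n$ with

$$C_0A_0^ja=0\ \ (0\le j\le\eta-2),\qquad \phi^\top A_0^jB_0=0\ \ (0\le j\le\mu-2), \tag{2}$$

and right and left eigenvectors $v_0,\omega_0$ of $A_0$, for an eigenvalue of modulus $\rho$, such that

$$\phi^\top A_0^{k-1}a\ne0,\qquad \omega_0^\top a\neq0,\qquad \phi^\top v_0\ne0. \tag{3}$$

*Remark 1 (Genericity).* If $p\le n$, almost every unstable plant satisfies both assumptions. Indeed, fix $A_0$ with distinct nonzero eigenvalues. Almost every $(B_0,C_0)$ satisfies Assumption 1 with $\eta=\lceil n/p\rceil$ and $\mu=\lceil n/m\rceil$.

Take cyclic vectors $a$ of $A_0$ and $\phi$ of $A_0^\top$ that satisfy (3). Choose $f\neq0$ with $f^\top A_0^ja=0$ for $j\le n-2$, and let $C_0$ have rows $f^\top A_0^{i(\eta-1)}$, $0\le i<p$. Since $p(\eta-1)<n$, the equations on $a$ in (2) hold and are linearly independent. Choose $B_0$ dually. As $(B_0,C_0)$ varies, the orthogonal projections of $a,\phi$ onto the solution spaces of (2) are rational functions, regular at this pair. They satisfy (3) there, and hence almost everywhere.

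### B. Denial-of-Service attack

Let $\ell_t=1$ if the packet at time $t$ is lost, and $\ell_t=0$ if it is delivered. Let $\Phi_f(s,t)$ count the attack onsets in $[s,t)$, and let $\Phi_d(s,t)$ count the losses.

**Definition 1** (*Attack level*). An attack has level $\tau\in(0,1)$ if

$$\Phi_f(s,t)\le\kappa_f+\frac{t-s}{\nu_f},\qquad \Phi_d(s,t)\le\kappa_d+\frac{t-s}{\nu_d}\qquad\text{for all }s\le t, \tag{4}$$

for some chatter bounds $\kappa_f,\kappa_d\ge0$ and some $\nu_f\ge2$, $\nu_d\ge1$ with $1/\nu_f+1/\nu_d\le\tau$.

The periodic attack $(T_0,T_1)$ repeats $T_0\ge1$ deliveries followed by $T_1\ge1$ losses. It has level $\tau$ whenever

$$T_1+1\le\tau(T_0+T_1). \tag{5}$$

### C. Pre-collected data

An input $u^s$ is persistently exciting of order $L$ if $\mathcal H_L(u^s)$ has full row rank. The Fundamental Lemma [4] concerns a noise-free trajectory $(u^s,y)$ of a controllable plant whose input is persistently exciting of order $L+n$. It states that the columns of $[\mathcal H_L(u^s);\mathcal H_L(y)]$ span all input-output trajectories of length $L$.

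**Assumption 3** (*Data*). The record $(u^s,y^s)$ is generated by $\theta_0$ from a fixed initial state, with a fixed finite input that is persistently exciting of order $4n+1$. There is no network noise, and $\|w_t^s\|\le\bar v/2$. The designer is given the noise bound $\bar v>0$.

The factor $1/2$ is a margin used only for the converse results. Any design that is valid for all noise bounded by $\bar v$ must handle such records.

Fix $M>\|\theta_0\|$. Let $\Sigma$ be the set of plants of order $n$, with $\|\theta\|\le M$, that produce the record from some initial state with process noise bounded by $\bar v$. As in the informativity framework [16], a guarantee drawn from the data must cover all of $\Sigma$.

**Lemma 1** (*Consistent plants*). Under Assumptions 1 and 3, the following hold for small $\bar v$.

1. $\Sigma$ contains a ball $\mathbb B=\{\theta:\|\theta-\theta_0\|\le c_0\bar v\}$ with $c_0>0$.
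2. A model $\hat\theta$ can be computed from the record such that every plant in $\Sigma$ is similar to one within $O(\bar v)$ of $\hat\theta$. Moreover, $\hat\theta$ is within $O(\bar v)$ of one of finitely many fixed plants similar to $\theta_0$.

*Proof.* 1) For $\theta$ near $\theta_0$, let $C^\ddagger$ be the right pseudo-inverse of $C$, and put
$$x'_t=x_t^s+C^\ddagger\big[(C_0-C)x_t^s+(D_0-D)u^s_t\big].$$
Then $Cx'_t+Du_t^s=y_t^s$ and $x'_{t+1}-Ax'_t-Bu^s_t=w_t^s+O(\|\theta-\theta_0\|)$.

2) Split $\mathcal H_{3n+1}(y^s)$ into its first $n$ block rows $Y_p$ and the remainder $Y_f$. Let $g$ minimize $\|Y_pg\|^2+\bar v^2\|g\|^2$, subject to $\mathcal H_{3n+1}(u^s)g$ being a unit impulse in input $i$ at time $n$. The Fundamental Lemma, applied to the noise-free version of the record, gives a feasible point of cost $O(\bar v^2)$. Hence $g=O(1)$ and $Y_pg=O(\bar v)$.

For any $\theta\in\Sigma$, the record is within $O(\bar v)$ of a noise-free trajectory of $\theta$ with the same input, uniformly since $\|\theta\|\le M$. Thus $[Y_p;Y_f]g$ is within $O(\bar v)$ of the response of $\theta$ to this impulse from some state $x$. This gives $CA^jx=O(\bar v)$ for $j<n$, and for $j\le3n$ by Cayley–Hamilton. Ranging over $i$, the vectors $Y_fg$ therefore estimate $D,CB,\dots,CA^{2n-1}B$ within $O(\bar v)$, simultaneously for all $\theta\in\Sigma$.

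Following [17], form the estimates $\hat{\mathcal M}$ and $\hat{\mathcal M}^+$ of $[CA^{i+j}B]_{i,j=0}^{n-1}$ and $[CA^{i+j+1}B]_{i,j=0}^{n-1}$. Choose an $n\times n$ submatrix $\hat{\mathcal M}_{IJ}$ of largest absolute determinant. This determinant is bounded away from zero because $\theta_0$ is minimal. Let $\hat D$ be the estimate of $D$, and set
$$\hat A=\hat{\mathcal M}^+_{IJ}\hat{\mathcal M}_{IJ}^{-1},\qquad \hat B=\hat{\mathcal M}_{I,1:m},\qquad \hat C=\hat{\mathcal M}_{1:p,J}\hat{\mathcal M}_{IJ}^{-1}.$$
On the exact Markov parameters of $\theta\in\Sigma$, these formulas return a plant similar to $\theta$. They are locally Lipschitz, and there are finitely many pairs $(I,J)$. ∎

### D. Controllers and resilience

A **switched controller** is a system of any finite order of the form

$$\xi_{t+1}=F_{\ell_t}\xi_t+G_{\ell_t}\zeta_t,\qquad u_t=H_{\ell_t}\xi_t,\qquad H_1F_1^j\,[G_0\ \ G_1]=0\ \ (j\ge0). \tag{6}$$

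The state $\xi$ includes the sensor's memory. The last condition says that $\zeta_s$ can influence $u_t$ only if a packet arrives in $(s,t]$. The class contains zero-input and hold strategies, observer-based predictors, and buffers that replay a linear plan. It allows packets of any fixed length.

A **linear controller** is any rule $u_t=\sum_{j<s(t)}K_{t,j}\zeta_j$, where $s(t)\le t$ is the latest delivery time, with $u_t=0$ before the first delivery. Its coefficients may depend on the whole attack sequence, including its future.

**Definition 2** (*Resilience*). A controller guarantees level $\tau$ if the closed loop is ISS with respect to $(w,e)$ for every plant in $\Sigma$ and every attack of level $\tau$. The state in question is $(x,\xi)$ for a switched controller and $x$ for a linear controller. The ISS bounds may depend on the plant and the attack. The suprema of the levels that can be guaranteed in the two classes are denoted by $\tau_{\rm sw}$ and $\tau_{\rm lin}$.

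A switched controller started at $\xi_0=0$ is a linear controller, so $\tau_{\rm sw}\le\tau_{\rm lin}$.

## III. Resilience of Data-Driven Control under DoS

We first give a controller and bound its resilience from below. We then show what prediction cannot achieve, and finally prove that the controller is asymptotically optimal.

### A. A data-driven resilient controller

Let $\bar x_t$ be obtained from $u_{[t-\eta,t-1]}$ and $\zeta_{[t-\eta,t-1]}$ by estimating $x_{t-\eta}$ by least squares in the model $\hat\theta$ and propagating it for $\eta$ steps. On noise-free trajectories of $\hat\theta$, we have $\bar x_t=x_t$. Let $U_0,\dots,U_{\mu-1}$ be the least-norm matrices for which
$$X_0=I,\qquad X_{j+1}=\hat AX_j+\hat BU_j,\qquad X_\mu=0.$$
By Lemma 1, these gains exist and remain bounded as $\bar v\to0$.

> **Algorithm 1** (*Deadbeat replanning*). Compute $\hat\theta$ and the gains offline. At each time $t$:
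> 1. If the packet arrives, set $\delta_t=\bar x_t-\sum_{j=1}^{\mu-1}X_j\delta_{t-j}$. Otherwise set $\delta_t=0$.
> 2. Apply $u_t=\sum_{j=0}^{\mu-1}U_j\delta_{t-j}$.

This is a switched controller whose state consists of recent values of $u$, $\zeta$, and $\delta$.

**Lemma 2** (*Achievable resilience*). Let Assumptions 1 and 3 hold, and fix $\alpha>0$. There is $c>0$ such that, for small $\bar v$, Algorithm 1 makes every plant in $\Sigma$ ISS under every attack that obeys the duration bound in (4) with

$$1-\frac1{\nu_d}>\frac{k\log\big((1+\alpha)^2\rho\big)}{\log(c/\bar v)}. \tag{7}$$

*Proof.* Put $q_t=(x_t,u_t,\delta_t)$. After a change of coordinates, the plant is $\hat\theta$ driven by a disturbance $d_t$ in its state and measurement equations, where
$$\|d_t\|\le\varepsilon\|q_t\|+\|(w_t,e_t)\|$$
and $\varepsilon$ is a constant multiple of $\bar v$. The signal $\hat x_t=\sum_{j=0}^{\mu-1}X_j\delta_{t-j}$ satisfies
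$$\hat x_{t+1}=\hat A\hat x_t+\hat Bu_t+\delta_{t+1},\qquad \hat x_t=\bar x_t\ \text{ if }\ell_t=0 .$$

Consider the response of the loop with plant $\hat\theta$ to a single disturbance $d_s$. Let $s'$ be the first delivery time with $s'\ge s+\eta+1$. Then $\hat x_{s'}=x_{s'}$, so $\delta_t=0$ for $t>s'$ and $q_t=0$ for $t\ge s'+\mu$. Let $S(s,t)$ count the deliveries in $(s,t]$. If $S(s,t)>k$, then $t\ge s'+\mu$, and so $q_t=0$.

Up to time $s+\eta$, all signals are $O(\|d_s\|)$. From then until $s'-1$, the error $x-\hat x$ evolves by $\hat A$, and $\delta_{s'}=\hat A(x_{s'-1}-\hat x_{s'-1})$. Put $\rho_1=(1+\alpha)\rho$. Lemma 1 gives $\|\hat A^j\|=O(\rho_1^j)$ uniformly in $j$. Hence $\|q_t\|\le c_1\rho_1^{t-s}\|d_s\|$, with $c_1$ independent of the attack. The same reasoning covers the initial condition, with $s=-1$ and $\|d_{-1}\|:=\|(x_0,\xi_0)\|$.

By superposition, for any $\gamma\in(0,1)$,
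$$\|q_t\|\le Z_t:=c_1\gamma^{-k}\sum_{s=-1}^{t-1}\rho_1^{t-s}\gamma^{S(s,t)}\|d_s\|.$$
Choose $\gamma^k=c_1\varepsilon/\alpha=:\bar v/c$. Then
$$Z_{t+1}\le\rho_1\gamma^{1-\ell_{t+1}}\Big[(1+\alpha)Z_t+c_1\gamma^{-k}\|(w_t,e_t)\|\Big].$$
By (4), $S(s,t)\ge(1-1/\nu_d)(t-s)-\kappa_d$. The recursion is therefore exponentially ISS if $(1+\alpha)\rho_1\gamma^{1-1/\nu_d}<1$, which is (7). The controller state is bounded in terms of its initial value and finitely many past values of $q$ and $e$. ∎

### B. The limit of prediction

Fix a switched controller, and write
$$K(z)=H_0(zI-F_0)^{-1}G_0,\qquad P(z)=C(zI-A)^{-1}B+D.$$
The *closed-loop poles* are the eigenvalues of the attack-free loop formed by $\theta$ and a minimal realization of $K$. Let $r(\theta)$ be their largest modulus.

**Theorem 1** (*Limit of prediction*). For every switched controller there is a null set of plants outside which the following holds. If $\rho(A)>1$, $\tau\in(0,1)$, and

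$$r(\theta)^{1-\tau}\rho(A)^\tau>1, \tag{8}$$

then some periodic attack of level $\tau$, possibly the empty one, makes the noise-free closed loop exponentially unstable.

*Proof.* The closed-loop matrices are
$$\mathcal A_\ell=\begin{bmatrix}A&BH_\ell\\G_\ell C&F_\ell+G_\ell DH_\ell\end{bmatrix},\qquad \ell\in\{0,1\}.$$
If $K\equiv0$, the eigenvalues of $A$ are eigenvalues of $\mathcal A_0$, and no attack is needed. Assume $K\not\equiv0$.

For almost every $(A,B,C)$, each eigenvalue $\lambda$ of $A$ is simple, lies outside the spectra of $F_0$ and $F_1$, and satisfies

$$\omega^\top BK(\lambda)Cv\ne0, \tag{9}$$

where $v,\omega$ are its right and left eigenvectors with $\omega^\top v=1$. Fix such a triple, and let $\mathcal E$ be the union of the spectra of $A$ and $F_0$. Steps 1 and 2 exclude a null set of matrices $D$. All excluded conditions are semialgebraic, so Fubini's theorem then gives a null set of plants.

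**Step 1: For almost every $D$, no closed-loop pole lies in $\mathcal E$.** With $(F,G,H)$ a minimal realization of $K$, the characteristic polynomial is
$$\begin{aligned}\chi(z)&=\det(zI-A)\det\big(zI-F-GP(z)H\big)\\&=\det(zI-A)\det(zI-F)\det\big(I-P(z)K(z)\big).\end{aligned}$$
For each $z_0\in\mathcal E$, it suffices to find one complex $D$ with $\chi(z_0)\ne0$.

If $z_0$ is an eigenvalue of $F_0$, then $P(z_0)$ ranges over all matrices as $D$ does. A minimal triple has no fixed modes, that is, $\det(z_0I-F-GXH)$ is not identically zero in $X$ [18]. This settles the first case.

If $z_0=\lambda$ is an eigenvalue of $A$, choose $D$ so that $P(z)-Cv\omega^\top B/(z-\lambda)$ vanishes at $\lambda$. By (9), $\det(I-PK)$ then has a pole at $\lambda$, so $\chi(\lambda)\neq0$.

**Step 2: Every closed-loop pole couples to the unstable mode.** Take $|\lambda|=\rho(A)$, and define
$$V=\begin{bmatrix}v\\(\lambda I-F_1)^{-1}G_1Cv\end{bmatrix},\qquad W^\top=\big[\,\omega^\top\quad \omega^\top BH_1(\lambda I-F_1)^{-1}\big].$$
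Since $H_1F_1^jG_1=0$ for all $j$, we have
$$\mathcal A_1V=\lambda V,\qquad W^\top\mathcal A_1=\lambda W^\top,\qquad W^\top V=1,$$
and $\det(zI-\mathcal A_1)=\det(zI-A)\det(zI-F_1)$. Thus $\lambda$ is a simple eigenvalue of $\mathcal A_1$ with spectral projector $VW^\top$. We claim that, for almost every $D$, each closed-loop pole is a pole of

$$W^\top(zI-\mathcal A_0)^{-1}V. \tag{10}$$

Every right eigenvector of $\mathcal A_0$ with eigenvalue $z\notin\mathcal E$ has the form
$$X=\begin{bmatrix}(zI-A)^{-1}BK(z)\psi\\(zI-F_0)^{-1}G_0\psi\end{bmatrix},\qquad 0\neq\psi=P(z)K(z)\psi .$$
Then $W^\top X=\pi(z)\psi$, where
$$\pi(z)=\frac{\omega^\top BK(z)}{z-\lambda}+\omega^\top BH_1(\lambda I-F_1)^{-1}(zI-F_0)^{-1}G_0 .$$
The row vector $\pi$ does not depend on $D$. It is not identically zero, because it has a pole at $\lambda$ by (9).

Consequently, the pairs $(z,[\psi])\in(\mathbb C\setminus\mathcal E)\times\mathbb{CP}^{p-1}$ with $\pi(z)\psi=0$ form a variety of dimension at most $p-1$. For each such pair, the equation $\psi=P(z)K(z)\psi$ has no solution $D$ if $K(z)\psi=0$. Otherwise it imposes $p$ independent affine conditions on $D$. The complex matrices $D$ for which some such eigenvector has $W^\top X=0$ therefore lie in an algebraic set of dimension at most
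$$(p-1)+(pm-p)=pm-1.$$
The real points of this set form a null set.

Left eigenvectors are treated in the same way. They are parametrized by $0\ne\psi^\top=\psi^\top K(z)P(z)$, and their product with $V$ is
$$\psi^\top\left[\frac{K(z)Cv}{z-\lambda}+H_0(zI-F_0)^{-1}(\lambda I-F_1)^{-1}G_1Cv\right].$$
The bracket is again independent of $D$ and has a pole at $\lambda$.

By the Hautus test, for almost every $D$, each eigenvalue of $\mathcal A_0$ outside $\mathcal E$ is controllable from $V$ and observable through $W^\top$. It is therefore a pole of (10). Together with Step 1, this proves the claim.

**Step 3: Periodic attacks.** Let $n_c$ be the size of $\mathcal A_\ell$. Suppose that no periodic attack of level $\tau$ causes exponential instability. Then $\rho(\mathcal A_1^{T_1}\mathcal A_0^{T_0})\le1$ whenever (5) holds, and so
$$|\operatorname{tr}\mathcal A_1^{T_1}\mathcal A_0^{T_0}|\le n_c .$$
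A spectral projector is a polynomial in its matrix, say $VW^\top=\sum_{j<n_c}\beta_j\mathcal A_1^j$. Hence
$$\lambda^{T_1}W^\top\mathcal A_0^{T_0}V=\sum_{j<n_c}\beta_j\operatorname{tr}\mathcal A_1^{T_1+j}\mathcal A_0^{T_0}.$$
For large $T_0$, take $T_1=\lfloor(\tau T_0-n_c)/(1-\tau)\rfloor$. Every pair $(T_0,T_1+j)$ in the sum satisfies (5), so the sum is bounded independently of $T_0$.

Thus $|W^\top\mathcal A_0^{T_0}V|$ is at most a constant times $\rho(A)^{-\tau T_0/(1-\tau)}$. All poles of (10) then have modulus at most $\rho(A)^{-\tau/(1-\tau)}$. By Step 2, the same bound holds for $r(\theta)$, which contradicts (8). ∎

*Remark 2 (Maximum resilience is exceptional).* For a static feedback that applies zero input during attacks, $r^{1-\tau}\rho(A)^\tau<1$ is the classical sufficient condition against infrequent attacks of duty cycle $\tau$ [19]. Theorem 1 shows that no switched predictor moves this boundary, except on a null set of plants. For a predictor-based design with maximum resilience and $r>0$, the exact model lies in that null set.

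We now apply Theorem 1 to the MPC scheme of [1] with unconstrained inputs. At each delivery, that scheme minimizes
$$\sum_{i=0}^{L-1}\big(\|\bar u_i\|_{R_1}^2+\|\bar y_i\|^2_{R_2}\big)+\lambda_g\bar v\|g\|^2+\frac{\lambda_h}{\bar v}\|h\|^2$$
subject to $\bar u=\mathcal H_{L+\eta}(u^s)g$ and $\bar y+h=\mathcal H_{L+\eta}(y^s)g$. The first $\eta$ samples of $(\bar u,\bar y)$ must equal the measured window, and the last $\eta$ must vanish. During an attack, the plan is replayed and then followed by zeros.

**Corollary 1** (*Resilience of data-driven MPC*). Let Assumptions 1 and 3 hold, with $A_0$ invertible, $D_0=0$, and $n=p\eta$. Fix $R_1,R_2\succ0$, $\lambda_g,\lambda_h>0$, and $L>\eta+\mu$, and let $u^s$ be persistently exciting of order $L+\eta+n$. There is $\tau_0<1$, independent of $\bar v$, with the following property. For all small $\bar v$ and almost every plant in $\mathbb B$, some periodic attack of level $\tau_0$ makes the loop with this MPC scheme exponentially unstable.

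*Proof.* The problem is an equality-constrained quadratic program that is strictly convex in $(g,h)$. Its solution is linear in the window, so the scheme is a switched controller.

We first identify its limit as $\bar v\to0$. Since $n=p\eta$, every window is a trajectory of $\theta_0$. Fix a window, and let $J^0$ be the optimal stage cost over exact trajectories of $\theta_0$ with the same initial and terminal constraints. This nominal problem is feasible and has a unique solution.

By the Fundamental Lemma, that solution provides a feasible point of the data-driven problem with cost $J^0+O(\bar v)$. At the optimum, therefore, $g=O(\bar v^{-1/2})$ and $h=O(\bar v^{1/2})$. The plan is thus bounded and within $O(\bar v^{1/2})$ of an exact trajectory. Each of its limit points is nominally feasible with cost at most $J^0$. Hence the gains converge to those of nominal MPC.

The nominal terminal constraint requires the state to be zero after $L-\eta$ steps. As $L-\eta-1\ge\mu$, the cost remaining after the first step is a finite quadratic form $x^\top Qx$ with $Q\succeq0$. Minimizing over the first input gives the nominal closed-loop matrix

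$$A_L=(I+B_0R_1^{-1}B_0^\top Q)^{-1}A_0, \tag{11}$$

which is invertible. Let $r_0>0$ be the smallest modulus of its eigenvalues.

Start the nominal attack-free loop with zero buffers and a state $x_0\ne0$ such that $C_0A_0^jx_0=0$ for $j\le\eta-2$. Then $u_0=\dots=u_{\eta-1}=0$, and
$$x_{\eta+j}=A_L^jA_0^\eta x_0\ne0\qquad(j\ge0).$$
The $z$-transform of $x$ therefore has a pole of modulus at least $r_0$.

For $\theta\in\mathbb B$ and the data-driven controller, the corresponding transform converges uniformly on any small circle around this pole. For small $\bar v$ it must have a pole inside that circle, and its poles are closed-loop poles. Thus $r(\theta)\ge r_0-o(1)$ on $\mathbb B$. Theorem 1 now applies to any $\tau_0<1$ with $r_0^{1-\tau_0}\rho^{\tau_0}>1$. ∎

*Remark 3 (Comparison with [1]).* The sampled batch reactor in [1] has invertible $A_0$, $D_0=0$, $n=4$, $p=\eta=2$, and $L=10$, so it meets these structural conditions. The corollary does not contradict the stability theorem of [1], whose noise threshold depends on the attack parameters. It shows that this dependence cannot be removed, even among attacks of one fixed level $\tau_0<1$.

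### C. Optimal resilience

By Theorem 1, high resilience requires small closed-loop poles. The next lemma limits how small they can be throughout $\mathbb B$.

**Lemma 3** (*Attack-free decay rate*). Under Assumptions 1 and 2, there is $c>0$ such that, for every switched controller and every $\varepsilon>0$,
$$\max_{\|\theta-\theta_0\|\le\varepsilon}r(\theta)\ge c\,\varepsilon^{1/k}.$$

*Proof.* Run the attack-free loop of $\theta_0$ and a minimal realization of $K$ from $x_0=a$, with the controller at rest. By (2), $y_t=0$ for $t\le\eta-2$, and so $u_t=0$ for $t\le\eta-1$. Hence
$$x_{k-1}=A_0^{k-1}a+\sum_{j=0}^{\mu-2}A_0^jB_0u_{k-2-j},\qquad \phi^\top x_{k-1}=\beta:=\phi^\top A_0^{k-1}a\ne0 .$$
Thus the coefficient of $z^{-k}$ in $f(z)=\sum_{t\ge0}\phi^\top x_tz^{-t-1}$ equals $\beta$, whatever the controller is.

Replacing $A_0$ by $A_0+\sigma a\phi^\top$ multiplies the characteristic polynomial by $1-\sigma f(z)$. Suppose that $r\le\bar r$ for all $\sigma\in[-\varepsilon,\varepsilon]$, where $\bar r>0$. Then $\varphi(s)=\varepsilon f(\bar r/s)$ is holomorphic in the unit disc, vanishes at zero, and omits $(-\infty,-1]\cup[1,\infty)$.

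The map $s\mapsto2s/(1+s^2)$ takes the disc conformally onto the complement of these rays. Schwarz's lemma gives $|\varphi(s)|\le4/3$ on $|s|=1/2$. Cauchy's estimate for the coefficient of $s^k$ then yields $\varepsilon|\beta|\bar r^{-k}\le\frac43\,2^k$. ∎

General linear controllers have no closed-loop poles, and they need a different argument.

**Lemma 4** (*Time-varying controllers*). Let Assumptions 1 and 3 hold. Let $\theta(\sigma)$, $\sigma\in\mathbb R^{n_\sigma}$, be an affine family with $\theta(0)=\theta_0$. Suppose that the noise-free plants satisfy the following, for some $x_0\in\mathbb C^n$ and some integer $b\ge2$.

1. For each fixed input sequence, $x_t$ and $y_t$ are affine in $\sigma$. The coefficient of $u_s$ in $y_t$ is independent of $\sigma$ when $t-s<b-1$.
2. At some $\sigma^*\in\mathbb C^{n_\sigma}$, every linear controller gives $\|x_t\|\ge c\rho^t$ for all $t$, with $c>0$.

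Then
$$1-\tau_{\rm lin}\ge\frac{b\log\rho}{\log(1/\bar v)+O(1)}.$$

*Proof.* By Lemma 1, $\theta(\sigma)\in\Sigma$ on a cube $\mathcal Q=[-\varepsilon,\varepsilon]^{n_\sigma}$, where $\varepsilon$ is a constant multiple of $\bar v$. Let $E\subset\mathcal Q$ have at least half its volume. The Brudnyi–Ganzburg inequality [20] gives
$$\sup_{\mathcal Q}|f|\le(8n_\sigma)^d\sup_E|f|$$
for real polynomials $f$ of total degree at most $d$.

Expand $f(\varepsilon\,\cdot)$ in products of Chebyshev polynomials. There are at most $2^{d+n_\sigma}$ terms, with coefficients bounded by $2^{n_\sigma}\sup_{\mathcal Q}|f|$. The $i$th Chebyshev polynomial has modulus at most $(2|s|+1)^i$ at $s\in\mathbb C$. Treating real and imaginary parts separately, we obtain, also for complex $f$,

$$|f(\sigma^*)|\le c_2\,(c_2/\varepsilon)^d\sup_E|f|, \tag{12}$$

where $c_2$ depends only on $n_\sigma$ and $\sigma^*$.

Let a linear controller guarantee level $\tau$. For a large integer $j$, apply the periodic attack with $T_0=jb$ and $T_1=\lfloor(\tau T_0-1)/(1-\tau)\rfloor$, which satisfies (5). All signals are polynomials in $\sigma$. Let $g_t$ be the largest degree of the measurements available at time $t$, with $g_t=0$ if there are none. Then $\deg u_t\le g_t$, and hypothesis 1 gives
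$$g_t=g_{t-1}\ \text{ if }\ell_t=1,\qquad g_t\le\max\{g_{t-1},\,1+g_{t-b}\}\ \text{ if }\ell_t=0 .$$
The degree thus rises by at most one in $b$ consecutive steps, and by at most $j$ per period. After $J$ periods, the state has degree at most $Jj+1$.

The state is bounded in time for each $\sigma\in\mathcal Q$. It is therefore uniformly bounded on some set $E$ of at least half the volume. Apply (12) to its components, use hypothesis 2, and let $J\to\infty$. This gives $\rho^{T_0+T_1}\le(c_2/\varepsilon)^j$. Since $(T_0+T_1)/j\to b/(1-\tau)$ as $j\to\infty$, the claim follows. ∎

We can now state the main result.

**Theorem 2** (*Optimal resilience*). Let Assumptions 1–3 hold. As $\bar v\to0$, the following statements hold.

1. The resilience of switched controllers satisfies
$$1-\tau_{\rm sw}=\big(\eta+\mu+o(1)\big)\frac{\log\rho}{\log(1/\bar v)}, \tag{13}$$
and Algorithm 1 attains this asymptotic value.
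2. The resilience of linear controllers satisfies
$$1-\tau_{\rm lin}\ge\big(\max\{\eta,\mu\}+1-o(1)\big)\frac{\log\rho}{\log(1/\bar v)} .$$
3. Formula (13) also holds for $\tau_{\rm lin}$ if $\min\{\eta,\mu\}=1$. For every $\eta,\mu\ge2$ and $\rho>1$, it holds for $\tau_{\rm lin}$ for at least one plant with these parameters.

*Proof.* 1) Lemma 2, with $\alpha$ arbitrarily small, gives "$\le$" in (13).

Conversely, let a switched controller guarantee level $\tau$. Apply Lemma 3 with $\varepsilon=c_0\bar v/2$. By continuity, $r(\theta)>c_3\bar v^{1/k}$ on a nonempty open subset of $\mathbb B$, with $c_3>0$ independent of the controller. This subset contains a plant outside the null set of Theorem 1, and (8) must fail for that plant. Therefore
$$1-\tau\ge\frac{\log\rho(A)}{\log(\rho(A)/c_3)+\frac1k\log(1/\bar v)} .$$
Since $\rho(A)\to\rho$ uniformly on $\mathbb B$, (13) follows.

2) We apply Lemma 4 to two families. In each, hypothesis 1 follows from (2), and $\sigma^*$ is well defined by (3).

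First take $B=B_0+a\sigma^\top$, $x_0=a$, and $b=\eta+1$. At $\sigma^*=-B_0^\top\omega_0/(\omega_0^\top a)$, we have $\omega_0^\top B=0$. Hence $|\omega_0^\top x_t|=\rho^t|\omega_0^\top a|$ for every input.

Next take $C=C_0+\sigma\phi^\top$, $x_0=v_0$, and $b=\mu+1$. At $\sigma^*=-C_0v_0/(\phi^\top v_0)$, we have $Cv_0=0$. All outputs and inputs then vanish, and $\|x_t\|=\rho^t\|v_0\|$.

3) The first assertion follows from 1), 2), and $\tau_{\rm sw}\le\tau_{\rm lin}$. For the second, let $n=\eta+\mu-1$ and consider the family
$$\begin{aligned}
x^1_{t+1}&=u^1_t, & x^i_{t+1}&=x^{i-1}_t &&(1<i<\mu),\\
x^\mu_{t+1}&=\rho x^\mu_t+(1+\sigma)x^{\mu-1}_t,\qquad & x^i_{t+1}&=x^{i-1}_t+u_t^{i-\mu+1} &&(\mu<i\le n),
\end{aligned}$$
with output $y=(x^1,\dots,x^{\mu-1},x^n)$. At $\sigma=0$, its indices are $\eta$ and $\mu$. Assumptions 1 and 2 hold, with $a=\phi$ the $\mu$th unit vector.

The parameter sits on one link of a chain, so the responses are affine in $\sigma$. An input reaches the output through that link only after $\eta+\mu-1$ steps. At $\sigma^*=-1$ and $x_0=a$, we have $x^\mu_t=\rho^t$. Lemma 4 therefore applies with $b=\eta+\mu$, and 1) gives the matching bound. ∎

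*Remark 4 (Trade-off between noise and DoS).* By (13), a switched controller can guarantee a level $\tau$ close to one precisely up to the noise scale
$$\bar v=\rho^{-(\eta+\mu+o(1))/(1-\tau)}.$$
Halving the distance to maximum resilience thus requires doubling the number of accurate digits in the data. The attack frequency plays no role at this order: Lemma 2 does not restrict it, and the converse uses attacks of long period.

*Remark 5 (Scope).* The converse results do not cover nonlinear controllers, such as those that re-estimate the plant online. The attack in Theorem 1 depends on the controller, so the converse in (13) uses the requirement that one controller handle all chatter bounds, as the model-based controller of [3] does. When $\eta,\mu\ge2$, we have not determined the exact constant for general linear controllers and generic plants. It lies between $\max\{\eta,\mu\}+1$ and $\eta+\mu$.

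## IV. Numerical Example

Consider $\theta_0=(2,1,1,0)$, for which $\eta=\mu=1$ and $\rho=2$. All values below are obtained in closed form.

First take the MPC scheme of [1] with $R_1=R_2=1$. For $L=3$, we have $Q=5$ in (11), so $A_L=1/3$. Longer horizons do not increase $Q$, so $A_L\ge1/3$ for all $L\ge3$. By the proof of Corollary 1, any fixed level above $\log3/\log6\approx0.613$ fails to be guaranteed for all sufficiently small $\bar v$. In contrast, the level guaranteed by Algorithm 1 tends to one.

Next let Algorithm 1 use the model $\hat\theta=\theta_0$ on a plant with input gain $1+\epsilon$, where $0<\epsilon<1/4$. In the coordinates $(x_t,u_{t-1})$, the two modes are
$$\mathcal A_0=\begin{bmatrix}-2\epsilon&2\epsilon(1+\epsilon)\\-2&2\epsilon\end{bmatrix},\qquad \mathcal A_1=\begin{bmatrix}2&0\\0&0\end{bmatrix},\qquad \mathcal A_0^2=-4\epsilon I .$$
For even $T_0$, one period of the attack $(T_0,T_1)$ has spectral radius $\epsilon^{T_0/2}\,2^{T_0+T_1}$. The loop is exponentially unstable exactly when
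$$\frac{T_0}{T_0+T_1}<\frac{2\log2}{\log(1/\epsilon)},$$
in agreement with (13). For $\epsilon=2^{-20}\approx10^{-6}$, such an attack destabilizes the loop as soon as fewer than $10\%$ of the packets arrive.

## V. Conclusions

This paper quantified the resilience that linear control loses when an exact model is replaced by noisy data. For almost every unstable plant, the resilience of a switched controller is limited by its attack-free poles, however it predicts during attacks. Under the conditions of Corollary 1, this keeps data-driven MPC with fixed weights away from maximum resilience. Under Assumptions 1–3, deadbeat replanning attains the optimal gap $(\eta+\mu+o(1))\log\rho/\log(1/\bar v)$ among switched controllers, and among all linear controllers when either index equals one. The exact constant for time-varying linear controllers in the remaining generic cases is open.
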